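# The production function of Bayesian recommender systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

How does the value of a recommender system depend jointly on the breadth and depth of its data? We study a Bayesian platform that knows how binary ratings are generated from independently drawn user and item characteristics, but observes only ratings. No functional form or dimension is imposed. For any fixed pattern of observed ratings, average value is approximated by a function of two counts, ratings by the user and ratings of the item, with an explicit error bound. With one target item and uniformly distributed user thresholds, breadth and depth are complements up to $\varepsilon$ outside fewer than $3/\varepsilon$ doubling intervals of each input, and this order is optimal. On logarithmic scales, the limiting production functions are then exactly the mixtures of Leontief technologies. Limiting complementarity holds in every market if and only if thresholds have a positive density with concave reciprocal, so it can fail at a common threshold. If the platform may also be arbitrarily uncertain about the market itself, every bounded monotone shape can arise, up to scale.

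Keywords: recommender system, value of data, complementarity, learning curves, exchangeable arrays.

## 1 Introduction

Recommender systems turn two kinds of data into value. Breadth, the ratings of other users, tells a platform about its items. Depth, a user's own history, tells it about that user. Whether more of one can make up for less of the other matters for entry, data mergers and data-access rules. Hagiu and Wright (2023) leave this interaction unspecified in their model of competition. Lee and Wright (2026) give it a statistical foundation, and their simulations produce both complements and substitutes. It has remained open whether the joint learning function obeys any general law.

This paper establishes such a law and identifies its limits. We keep the recommendation problem of Lee and Wright and their interpretation of users as draws of a latent type. We also treat items as draws from a catalog. An arbitrary function of the two draws gives the probability that the user likes the item. The platform knows this function and the two distributions, which together we call the market. It observes only ratings and recommends optimally for users.

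We make three contributions. First, we reduce the value of a dataset to two counts. Consider a benchmark in which the platform is told the characteristics of every user and item except the pair it must predict. The benchmark depends only on how many ratings that user has given and that item has received. For every fixed pattern of missing ratings, we bound the average gap between actual and benchmark value. The bound is small outside a number of data scales that does not depend on the market, however complex tastes are.

Second, we characterize the possible production functions for one target item. When users' thresholds for trying an item are uniformly distributed, breadth and depth are approximate complements at all but a bounded number of scales. Measured in logarithms of the inputs, the limiting production functions are exactly the mixtures of Leontief technologies. We find the necessary and sufficient condition on thresholds for limiting complementarity in every market. We also show that unrestricted uncertainty about the market removes every shape restriction beyond monotonicity.

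Third, we derive consequences for scaling and data access. If the threshold density is bounded above and away from zero, and like-probabilities are bounded away from zero and one, then separate power laws with exponents below one determine the joint welfare loss up to constants. For cumulative logarithmic loss, we obtain an exact inequality: full data sharing saves at least as much as portability alone and pooling alone combined.

These results describe the best attainable value. They make no claim about computation or about particular estimators, including the one simulated by Lee and Wright.

Section 2 discusses related work. Section 3 presents the model and results, and Section 4 concludes. Proofs are in Appendix A.

## 2 Related Literature

The closest paper is Lee and Wright (2026). They derive the value of customization with unlimited breadth, give finite-sample results for a majority rule, and study the interaction of breadth and depth numerically. Their welfare analysis uses complete data. Schäfer and Sapi (2023) find evidence of complementarity in search. Bajari et al. (2019) use a factor model to obtain an error bound that is additive in two dimensions of data. Colla Rizzi (2025) finds that observations and features in a Bayesian prediction model are complements at low levels and substitutes later. Our setting differs in that target and conditioning items come from the same catalog, and it has no parametric structure.

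Our proofs use the chain-rule approach to Bayesian learning curves (Haussler et al., 1994). The nearest result is by Jeon et al. (2024), who split cumulative logarithmic loss in hierarchical models into across-task and within-task terms. The upper bound in Proposition 5(1) is close to theirs. The lower bound in Proposition 2 is a description-length bound of the kind known for co-clustering (Seldin and Tishby, 2010; Gao et al., 2016). Such bounds compare a learner with an oracle and do not sign the interaction between inputs. We compare the platform with a benchmark at the *same* data size. The gap is controlled by the predictive information of Bialek et al. (2001), which, per rating, is summable across scales.

Complementarity of signals is studied by Börgers et al. (2013) and Chen and Waggoner (2016). The latter note that independent signals are complements for suitable payoffs. The inequality we use for this purpose is due to Latała and Oleszkiewicz (2000), and its convexity criterion goes back to Burbea and Rao (1982). It does not apply directly, because a user's history and an item's ratings are dependent given the rest of the data. Our constructions use the index function of communication complexity, and Proposition 5(2) parallels the comparison of one-way and simultaneous protocols in Kremer et al. (1999). Aggregation of Leontief technologies goes back to Houthakker (1955).

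To our knowledge, the approximation in Proposition 1, the sharp complementarity bound in Proposition 3 and the characterization in Proposition 4 are new.

## 3 Value of data

### 3.1 The model

#### Statistical model

**Definition 1** *A market consists of distributions $\mu$ and $\nu$ on standard Borel spaces and a measurable function $f$ with values in $[0,1]$. User types $\theta_j\sim\mu$ and item characteristics $\omega_i\sim\nu$ are all independent. Given these draws, ratings $x_{ij}\in\{0,1\}$ are independent with means $f(\theta_j,\omega_i)$.*

Given the items, users are independent draws from a correlation structure, as in Lee and Wright. That structure is unknown because item characteristics are unobserved.

By the theorem of Aldous (1981) and Hoover (1979), every distribution of an infinite binary array that is invariant under separate permutations of rows and columns is a mixture of markets. Beyond this symmetry, our substantive assumption is therefore that the platform knows the market. Section 3.4 relaxes it.

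#### User welfare

Trying an item yields $x_{ij}-\tau$, and trying nothing yields zero. Thus $\tau\in(0,1)$ is the user-optimal threshold. It has distribution $G$, is independent of all other variables, and is known when the recommendation is made. A point mass gives the payoffs of Lee and Wright, up to normalization. Define

$$\Phi(z)=\int (z-\tau)_+\,dG(\tau),\qquad \gamma=\tfrac12\Phi(1)-\Phi(\tfrac12)>0 .$$

The constant $\gamma$ is the gain from perfectly predicting a rating that is positive with probability one half. For uniform $G$, we have $\Phi(z)=z^2/2$ and $\gamma=1/8$.

A slate $\sigma$ is a set of item-user pairs with the same user. A platform with information $Y$ selects the best item on the slate and screens it against the threshold. This gives welfare

$$U_\sigma(Y)=\mathbb E\,\Phi\Big(\max_{e\in\sigma}\mathbb E[x_e\mid Y]\Big).$$

By Jensen's inequality, more information weakly raises $U_\sigma$. We write $U_e$ when the slate is a single pair.

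#### Data

With complete data, the target user has rated $C$ conditioning items, and $N$ previous users have rated these and $I$ target items. The resulting welfare is $V(C,N)$. An argument $\infty$ denotes a limit. **We set $I=1$ except in Proposition 2.**

More generally, a pattern is a fixed, finite, nonempty set $E$ of rated pairs, with ratings $X_E$. User $j$ has $d_j$ ratings in $E$, and item $i$ has $b_i$. The value of predicting $e\in E$ from all other ratings is $V_e=U_e(X_{E\setminus e})$. On the full pattern with $C+1$ items and $N+1$ users, every $V_e$ equals $V(C,N)$.

We write $H$ for entropy and $\mathrm{MI}$ for mutual information, both in nats. Errors are expressed through

$$\psi(t)=\sqrt{t/2}.$$

When $I=1$ and $G$ has a density bounded by $\bar g$, every result also holds with $\psi(t)=\bar g t/4$.

### 3.2 Value of data and two counts

Fix a target user $\theta$ and a target item $\omega$. A *labelled history* $h_c$ lists her ratings of $c$ other random items, together with their characteristics. A *labelled record* $r_n$ lists the item's ratings by $n$ other random users, together with their types. The benchmark is

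$$W(c,n)=\mathbb E\,\Phi\big(\mathbb E[f\mid h_c,r_n]\big).$$

Let $z_c=\mathbb E[f\mid h_c,\omega]$ and $z'_n=\mathbb E[f\mid\theta,r_n]$. The within-user and across-user learning curves for logarithmic loss are

$$A(c)=\mathbb E\,\mathrm{KL}(f\,\|\,z_c),\qquad B(n)=\mathbb E\,\mathrm{KL}(f\,\|\,z'_n),$$

where KL is the divergence between Bernoulli distributions. For $d\ge1$, set

$$\alpha(d)=\frac1d\sum_{c=0}^{d-1}\big[A(c)-A(c+d)\big],\qquad \beta(d)=\frac1d\sum_{n=0}^{d-1}\big[B(n)-B(n+d)\big].$$

A *scale* is a doubling interval $\{d:2^k\le d<2^{k+1}\}$ with $k\ge0$.

**Proposition 1** *In every market and for every $G$:*

1. *For every pattern $E$ and every $e=(i,j)\in E$, we have $V_e\le W(d_j-1,b_i-1)$. Moreover,*

$$\frac1{|E|}\sum_{(i,j)\in E}\big[W(d_j-1,b_i-1)-V_{(i,j)}\big]\le\psi\Big(\frac1{|E|}\sum_{(i,j)\in E}\big[\alpha(d_j)+\beta(b_i)\big]\Big).\tag{1}$$

2. *For every $\varepsilon>0$, fewer than $3/\varepsilon$ scales contain a $d$ with $\alpha(d)>\varepsilon$. The same holds for $\beta$.*

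3. *$V(C,\infty)=\mathbb E\Phi(z_C)$ and $V(\infty,N)=\mathbb E\Phi(z'_N)$.*

The error need not be large when much remains to be learned. It depends on how far the learning curves *fall*, and a bounded curve can fall substantially only a bounded number of times. The pattern enters only through the counts, so no overlap between users' histories is assumed. For complete data, (1) becomes

$$0\le W(C,N)-V(C,N)\le \operatorname{err}(C,N):=\psi\big(\alpha(C+1)+\beta(N+1)\big).\tag{2}$$

The benchmark also bounds the value of data collected in other ways.

**Corollary 1** *Take finitely many users and items, and let $Z$ be any discrete data about them. If some pattern $E$ on these users and items has $d_j\le C+1$ and $b_i\le N+1$ throughout, then the average of $U_e(Z)$ over all item-user pairs is at most $W(C,N)+\psi(H(Z)/|E|)$.*

Here $Z$ can consist of demographics, surveys or adaptively chosen ratings. Averaged over the catalog, such data cannot do much better than the benchmark for evenly spread ratings whose number is a large constant multiple of $H(Z)$.

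A related result allows selection among items. A $c$-bit user profile is a possibly randomized function of the user's type with at most $2^c$ values. Define $n$-bit item profiles in the same way. All users share one rule, all items share another, and randomizations are independent. Let $S(c,n)$ be the supremum of welfare when the platform observes only such profiles of the target user and the $I$ target items.

**Proposition 2** *For every market, every $G$, every $I\ge1$ and all integers $c,n,C,N\ge0$,*

$$S(c,n)-\psi\Big(I\ln2\Big[\frac c{C+1}+\frac n{N+1}\Big]\Big)\le V(C,N)\le S(C,N).$$

*When $I=1$, we also have $W\le S$.*

At a given welfare tolerance and a given $I$, a rating is thus worth one optimally designed bit, up to a constant factor.

### 3.3 Complementarity between breadth and depth

For a rectangle with $C<C'$ and $N<N'$, define the cross-difference

$$\Delta=V(C',N')-V(C',N)-V(C,N')+V(C,N).$$

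A function is supermodular if all its cross-differences are nonnegative. The depth scales of the rectangle are those containing $C+1$ and $C'+1$. Its breadth scales are those containing $N+1$ and $N'+1$.

**Definition 2** *Thresholds are dispersed if $G$ has a positive density $g$ on $(0,1)$ such that $1/g$ is concave.*

Examples are the uniform distribution and all Beta distributions with both parameters at most one.

**Proposition 3**

1. *If thresholds are dispersed, then in every market $W$ is supermodular and*

$$\Delta\ge-\operatorname{err}(C,N)-\operatorname{err}(C',N').\tag{3}$$

*In particular, for uniform $G$ and any $\varepsilon>0$, one can exclude fewer than $3/\varepsilon$ depth scales and fewer than $3/\varepsilon$ breadth scales so that $\Delta\ge-\varepsilon$ on every remaining rectangle.*

2. *For every $G$, integer $K\ge1$ and $\eta>0$, some market has $K$ rectangles with $\Delta\le-\gamma/K+\eta$, no two of which share a depth scale or a breadth scale.*

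Part (1) applies to rectangles of any size. Only their corners must avoid the excluded scales, whose location depends on the market. Part (2) shows that the order $1/\varepsilon$ cannot be improved.

Substitution in part (2) occurs when the platform has just enough ratings to learn about users if it knew the items, and about items if it knew the users, but too few to learn both together. More of either input then resolves the problem. The count $3/\varepsilon$ is a worst case. In applications, the market-specific bound (3) is the more useful statement.

### 3.4 Attainable production functions

We now ask which shapes can persist across many orders of magnitude. Throughout this subsection, $F:(0,\infty)^2\to\mathbb R$ is nondecreasing and right-continuous.

**Definition 3** *$F$ is attainable if there are markets indexed by a sequence $T\to\infty$ such that, at every continuity point of $F$,*

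$$V_T\big(\lceil T^s\rceil,\lceil T^t\rceil\big)-V_T(0,0)\longrightarrow F(s,t).$$

*It is attainable with aggregate uncertainty if this holds with a prior over markets at each $T$, and with $V_T$ computed under that prior.*

**Proposition 4**

1. *For uniform $G$, $F$ is attainable if and only if, for some probability measure $\pi$ on $[0,\infty]^2$,*

$$F(s,t)=\frac18\int \mathbf 1\{s\ge s_0\text{ and }t\ge t_0\}\,d\pi(s_0,t_0).\tag{4}$$

2. *Every attainable $F$ is supermodular if and only if thresholds are dispersed.*

3. *For every $G$, every $F$ with values in $[0,\gamma]$ is attainable with aggregate uncertainty.*

In (4), each unit of value has its own minimum depth and minimum breadth, and is produced only when both are met. Returns to either input alone can rise and fall freely. The restriction is on their interaction. For example, value cannot be a strictly concave function of $s+t$, the logarithm of the total number of ratings.

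#### Example

Suppose each user has a taste $\xi=\pm1$ for each of many genres, and each item has an appeal $\zeta=\pm1$ to each of many user segments. All signs are independent and fair. A user likes an item with probability $(2+\xi+\zeta)/4$, using the signs for its genre and her segment. In the limit, depth reveals $\xi$ and breadth reveals $\zeta$ (Lemma 5).

At $\tau=1/2$, welfare is zero with neither sign and $1/8$ with either or both. The inputs are perfect substitutes. At $\tau=3/4$, welfare is zero unless both signs are known, so they are perfect complements. Part (1) shows that such offsetting is general: averaged uniformly over thresholds, limiting cross-differences are never negative.

Part (3) needs substantial aggregate uncertainty. If the market is drawn from a finite list with entropy $H_0$, bounds (1)–(3) still hold with $W$, $\alpha$ and $\beta$ averaged over the list and $H_0/|E|$ added inside $\psi$. For complete data, $|E|=(C+1)(N+1)$.

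### 3.5 Scaling laws and data access

Let $R(C,N)=\mathbb E\Phi(f)-V(C,N)$ be the welfare loss relative to knowing all characteristics. Monotonicity gives $R(C,N)\ge\max\{R(C,\infty),R(\infty,N)\}$. The next result gives converse bounds.

**Proposition 5**

1. *If $G$ has a density with $0<\underline g\le g\le\bar g$, and $\delta\le f\le1-\delta$ for some $\delta>0$, then*

$$R(C,N)\le\frac{\bar g}{2\underline g\,\delta(1-\delta)}\Big[\frac1{C+1}\sum_{c=0}^CR(c,\infty)+\frac1{N+1}\sum_{n=0}^NR(\infty,n)\Big].$$

2. *If all users have the same threshold $\tau$, and $|f-\tau|\ge\delta>0$, then for all $c,n\ge0$,*

$$R(C,N)\le\frac2\delta\big[R(c,\infty)+R(\infty,n)\big]+\sqrt{\frac{\ln2}2\Big(\frac c{C+1}+\frac n{N+1}\Big)}.$$

Under part (1), if $R(C,\infty)\asymp C^{-\kappa_1}$ and $R(\infty,N)\asymp N^{-\kappa_2}$ with $\kappa_1,\kappa_2\in(0,1)$, then

$$R(C,N)\asymp C^{-\kappa_1}+N^{-\kappa_2}.$$

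Part (2) limits substitution at a common threshold when users are never nearly indifferent. Suppose depth $c$ is nearly enough with unlimited breadth, and breadth $n$ is nearly enough with unlimited depth. Then large constant multiples of $c$ and $n$ are nearly enough together.

Finally, divide users into groups $k$ and items into categories $l$. A separate platform holds each block $X_{kl}$ of a fixed pattern. Ratings arrive in any fixed order, and each is predicted from the earlier ratings available to its platform. By the chain rule, the minimal cumulative logarithmic loss on a body of shared data is its entropy.

*Portability* shares data across categories within each user group. *Pooling* shares data across user groups within each category. *Full sharing* makes all blocks available to all platforms. Let $\Gamma_{\rm port}$, $\Gamma_{\rm pool}$ and $\Gamma_{\rm full}$ be the resulting reductions in total loss relative to no sharing.

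**Proposition 6** *For every market, pattern and division into groups and categories, $\Gamma_{\rm full}\ge\Gamma_{\rm port}+\Gamma_{\rm pool}$.*

This inequality concerns cumulative prediction loss rather than welfare at a given data size. It has no error term and no exceptional scales.

## 4 Conclusion

For a Bayesian platform that knows its market, arbitrary tastes do not produce an arbitrary production function. With one target item and dispersed thresholds, breadth and depth are approximate complements outside a bounded number of scales. With uniform thresholds, mixtures of Leontief technologies are exactly the possible limits.

This gives a way to read evidence on data access. Within our framework, substitution that persists across scales must come from thresholds that are not dispersed, from uncertainty about the market itself, or from an algorithm that falls short of the Bayesian optimum. Absent these, more pooled data do not materially reduce the value of access to a user's history, apart from the exceptional scales. Whether a similar law holds for computationally efficient systems remains open.

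## A Appendix - Proofs of Propositions

### A.1 Proof of Proposition 1

**Proof.** We begin with two lemmas.

**Lemma 1** *Let $X=X_E$ and $Z$ have any joint distribution, and let slates $\sigma_1,\dots,\sigma_K$ partition $E$. Then*

$$\frac1K\sum_k\big[U_{\sigma_k}(Z)-U_{\sigma_k}(X_{E\setminus\sigma_k})\big]\le\psi\big(\mathrm{MI}(X;Z)/K\big).$$

*The linear choice of $\psi$ is valid when slates are single pairs and $G$ has a density bounded by $\bar g$.*

(Proof of Lemma 1.) Let $Y_k$ be the ratings on the first $k-1$ slates, and let $t_k=\mathrm{MI}(X_{\sigma_k};Z\mid Y_k)$. The chain rule gives $\sum_kt_k=\mathrm{MI}(X;Z)$. Let $D_k$ be the total variation distance between the laws of $X_{\sigma_k}$ given $(Y_k,Z)$ and given $Y_k$. Pinsker's inequality gives $\mathbb ED_k^2\le t_k/2$.

Adding $Z$ moves each posterior mean by at most $D_k$. Since $\Phi$ is 1-Lipschitz,

$$U_{\sigma_k}(Y_k,Z)-U_{\sigma_k}(Y_k)\le\sqrt{t_k/2}.$$

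For a single pair and $\Phi''\le\bar g$, expand $\Phi$ around the posterior mean given $Y_k$. The linear term has mean zero, so the difference is at most $\bar g\,\mathbb ED_k^2/2\le\bar gt_k/4$.

Finally, $U_{\sigma_k}(Z)\le U_{\sigma_k}(Y_k,Z)$ and $U_{\sigma_k}(Y_k)\le U_{\sigma_k}(X_{E\setminus\sigma_k})$. Average over $k$ and use the concavity of $\psi$. □

**Lemma 2** *In a market, generate $m_j$ from $\theta_j$ and $m'_i$ from $\omega_i$, using independent randomizations. Let $X_j$ and $X^i$ be the ratings in $E$ of user $j$ and item $i$. Writing bold letters for full collections,*

$$\mathrm{MI}(X;\mathbf m,\mathbf m')\le\sum_j\mathrm{MI}(X_j;m_j\mid\boldsymbol\omega)+\sum_i\mathrm{MI}(X^i;m'_i\mid\boldsymbol\theta).$$

(Proof of Lemma 2.) The left side equals $\mathrm{MI}(X;\mathbf m)+\mathrm{MI}(X;\mathbf m'\mid\mathbf m)$. Since $\mathbf m$ is independent of $\boldsymbol\omega$,

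$$\mathrm{MI}(X;\mathbf m)\le\mathrm{MI}(X,\boldsymbol\omega;\mathbf m)=\mathrm{MI}(X;\mathbf m\mid\boldsymbol\omega).$$

Given $\boldsymbol\omega$, the pairs $(X_j,m_j)$ are independent, which gives the first sum. Given $\boldsymbol\theta$, the collection $\mathbf m$ is independent of $(X,\mathbf m')$. Hence

$$\mathrm{MI}(X;\mathbf m'\mid\mathbf m)\le\mathrm{MI}(X,\boldsymbol\theta,\mathbf m;\mathbf m')=\mathrm{MI}(X;\mathbf m'\mid\boldsymbol\theta),$$

which splits into the second sum in the same way. □

*Part (1).* Fix $e=(i,j)$ and reveal all types and characteristics except $\theta_j$ and $\omega_i$. The other ratings by $j$ now form a labelled history of length $d_j-1$, and the other ratings of $i$ form a labelled record of length $b_i-1$. Given the revealed variables, all remaining ratings are independent of these ratings and of $x_e$. Thus $V_e\le W(d_j-1,b_i-1)$.

For (1), let $m_j$ be a labelled history of $d_j$ fresh items and $m'_i$ a labelled record of $b_i$ fresh users. With $Z=(\mathbf m,\mathbf m')$,

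$$U_e(Z)\ge W(d_j,b_i)\ge W(d_j-1,b_i-1).$$

For the target rating $x$, we have $A(c)=\mathrm{MI}(\theta;x\mid h_c,\omega)$. The chain rule therefore gives $\mathrm{MI}(\theta;h_d)=\sum_{c<d}A(c)$. If $h$ and $h'$ are labelled histories of length $d$ that are independent given $\theta$, then

$$\mathrm{MI}(h;h')=\mathrm{MI}(\theta;h')-\mathrm{MI}(\theta;h'\mid h)=\sum_{c<d}A(c)-\sum_{d\le c<2d}A(c)=d\,\alpha(d).$$

The ratings $X_j$ and the characteristics of the rated items form such a history. Thus $\mathrm{MI}(X_j;m_j\mid\boldsymbol\omega)=d_j\alpha(d_j)$, and similarly $\mathrm{MI}(X^i;m'_i\mid\boldsymbol\theta)=b_i\beta(b_i)$. Lemma 2 gives

$$\mathrm{MI}(X;Z)\le\sum_{(i,j)\in E}[\alpha(d_j)+\beta(b_i)],$$

and Lemma 1 yields (1).

If the market is drawn from a finite list, reveal its index in the upper bound and add the index to $Z$ in the lower bound. This costs at most $H_0$ in mutual information and gives the extension stated in Section 3.4.

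*Part (2).* The sequence $A(c)=H(x\mid h_c,\omega)-H(x\mid\theta,\omega)$ is nonincreasing and lies in $[0,\ln2]$. The same is true of $\bar A(d)=d^{-1}\sum_{c<d}A(c)$. Since $\alpha(d)=2[\bar A(d)-\bar A(2d)]$,

$$\sum_{k\ge0}\ \max_{2^k\le d<2^{k+1}}\alpha(d)\le2\sum_{k\ge0}\big[\bar A(2^k)-\bar A(2^{k+2})\big]\le4\ln2<3.$$

The argument for $\beta$ is identical.

*Part (3).* We have $V(C,N)\le W(C,N)\le\mathbb E\Phi(z_C)$. Given the $C+1$ items, previous users' rating vectors are independent draws from their correlation structure. Infinitely many draws reveal that structure, and $z_C$ is a function of it and of the target user's ratings. Welfare with infinitely many users is therefore at least $\mathbb E\Phi(z_C)$. By martingale convergence, it equals $V(C,\infty)$. Interchanging users and items proves the other identity. ■

### A.2 Proof of Corollary 1

**Proof.** Lemma 1, Proposition 1(1) and $\mathrm{MI}(X_E;Z)\le H(Z)$ give the stated bound for the average over $e\in E$. The same holds for every image of $E$ under permutations of users and items. Averaging over these permutations gives every pair equal weight. ■

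### A.3 Proof of Proposition 2

**Proof.** Reveal the previous users' types and the conditioning items' characteristics, and condition on them. The target user's ratings are a $C$-bit profile. The ratings of each target item are an $N$-bit profile, generated independently by a common rule. The other ratings are irrelevant. Hence $V(C,N)\le S(C,N)$. Conditioning on the labels gives $W\le S$ in the same way.

For the lower bound, let $M$ be the multiple of $I$ in $\{C+1,\dots,C+I\}$. Take the full pattern on $M$ items and $N+1$ users, and split it into $K=M(N+1)/I$ slates of size $I$. Predicting any slate from all other ratings has value $V(M-I,N)\le V(C,N)$.

Fix any profile rules and let $Z$ contain all profiles. Then $H(Z)\le[(N+1)c+Mn]\ln2$. Apply Lemma 1, use $M\ge C+1$, and take the supremum over the rules. ■

### A.4 Proof of Proposition 3

**Proof.** The next lemma is the inequality of Latała and Oleszkiewicz (2000). We include its short proof.

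**Lemma 3** *If thresholds are dispersed, $a$ and $a'$ are independent, and $z=z(a,a')\in[0,1]$, then*

$$\mathbb E\Phi(z)+\Phi(\mathbb Ez)\ge\mathbb E\Phi(\mathbb E[z\mid a])+\mathbb E\Phi(\mathbb E[z\mid a']).$$

(Proof of Lemma 3.) By continuity, we may assume that $z$ is bounded away from zero and one. For functions $Z$ of $a'$, put $\mathcal J(Z)=\mathbb E\Phi(Z)-\Phi(\mathbb EZ)$. Its second derivative in a bounded direction $Y$ is $\mathbb E[g(Z)Y^2]-g(\mathbb EZ)(\mathbb EY)^2$. This is nonnegative, since Cauchy–Schwarz and the concavity of $1/g$ give

$$(\mathbb EY)^2\le\mathbb E[g(Z)Y^2]\;\mathbb E[1/g(Z)]\le\mathbb E[g(Z)Y^2]/g(\mathbb EZ).$$

Thus $\mathcal J(z(a,\cdot))$ lies above the tangent of $\mathcal J$ at $Z_0=\mathbb E[z\mid a']$. Averaging over $a$ removes the linear term and gives $\mathbb E\mathcal J(z(a,\cdot))\ge\mathcal J(Z_0)$, which is the claim. □

*Part (1).* Let $h_{C'}$ extend $h_C$, and let $r_{N'}$ extend $r_N$. Because $h_{C'}$ and $r_{N'}$ are independent, they remain independent given $(h_C,r_N)$. Apply Lemma 3 conditionally to $z=\mathbb E[f\mid h_{C'},r_{N'}]$ and take expectations. This shows that $W$ is supermodular. Now (2) gives (3). For uniform $G$, take $\psi(t)=t/4$ and exclude the scales in Proposition 1(2). Each error term is then at most $\varepsilon/2$.

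*Part (2).* We use random tables.

**Lemma 4** *As $L\to\infty$, there are binary $2^L\times2^L$ tables with the following properties. Every row and column has mean $1/2+o(1)$. Any two distinct rows, or columns, agree in at most 55% of positions. A submatrix formed by sampling at most $1.7L$ rows and at most $1.7L$ columns, independently and uniformly, is within $o(1)$ in total variation of independent fair bits.*

(Proof of Lemma 4.) Fill the table with independent fair bits. Hoeffding's inequality and a union bound give the first two properties with probability tending to one.

For the third, let $m=\lfloor1.7L\rfloor$ and sample $m$ rows and $m$ columns without replacement. This changes the law by at most $2m^22^{-L}$. Let $\chi^2$ be the chi-squared divergence of the submatrix's law from uniform, given the table. Then $1+\mathbb E\chi^2$ is $2^{m^2}$ times the probability that two independent samples from the same table coincide.

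If the samples share $k$ rows and $l$ columns, the second contains $m^2-kl$ fresh fair bits. Hence $1+\mathbb E\chi^2\le\mathbb E2^{kl}$. The variables $k$ and $l$ are independent, each is at least $u$ with probability at most $(m^22^{-L})^u$, and $kl\le0.85L(k+l)$. Therefore

$$1+\mathbb E\chi^2\le\Big(\sum_{u\ge0}\big(m^22^{-0.15L}\big)^u\Big)^2\longrightarrow1.$$

Since total variation is at most $\sqrt{\chi^2}$, Markov's inequality gives the third property with probability tending to one. □

We choose $L_1<\dots<L_K$ successively, with one table for each. Below, $o(1)$ refers to $L_1\to\infty$. Each user belongs to one of $K$ equally likely classes and has a uniform row of her class's table. Each item has an independent uniform column in every table.

In market $\mathcal M_k$, classes $1,\dots,k$ rate according to their tables, and the others rate by fair coins. This market depends only on $L_1,\dots,L_k$. Put $v_k=\Phi(1/2)+\gamma k/K$, $C=\lceil1.5L_k\rceil$ and $N=KC$. With probability $1-o(1)$, each class contains between $1.4L_k$ and $1.6L_k$ previous users. Four bounds hold in $\mathcal M_k$.

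- Full information has value $v_k+o(1)$.
- $V(C,N)\le v_{k-1}+o(1)$. Once classes are revealed, their submatrices are independent, and that of class $k$ is nearly uniform by Lemma 4.
- $V(C,\infty)\ge v_k-o(1)$. By Proposition 1(3), we may treat items as known. Any row of the first $k$ tables, other than the target user's own, matches her history with probability at most $0.55^C$. There are at most $K2^{L_k}$ such rows. With probability $1-o(1)$, the platform therefore identifies her row or learns that she rates by coins.
- $V(\infty,N)\ge v_k-o(1)$. Here we may treat users as known. In each of the first $k$ tables, some wrong column matches the target item's ratings with probability at most $2^{L_k}0.55^{1.4L_k}+o(1)=o(1)$.

For sufficiently large $C'=N'$, it follows that $\Delta\le-\gamma/K+o(1)$ in $\mathcal M_k$.

Now choose $L_{k+1}>2(C'+1)$. By Lemma 4, the rating matrices at the four corners have laws within $o(1)$ of each other in $\mathcal M_k$ and $\mathcal M_K$. Payoffs are bounded, so the values also differ by $o(1)$. Thus $\mathcal M_K$ has all $K$ rectangles, on disjoint scales. ■

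### A.5 Proof of Proposition 4

**Proof.** Write $C=\lceil T^s\rceil$ and $N=\lceil T^t\rceil$, and let $0<\eta<\min\{s,t\}$. An *address* is an infinite sequence of independent fair bits, and $a|\ell$ denotes the first $\ell$ bits of address $a$.

**Lemma 5** *Extend any $\phi:\{-1,1\}^2\to[0,1]$ to $[-1,1]^2$ so that it is affine in each argument. For independent fair signs $\xi,\zeta$ and $k,l\in\{0,1\}$, let $v(k,l)=\mathbb E\Phi(\phi(k\xi,l\zeta))$. For every probability measure $\pi$ on $[0,\infty]^2$, the following function is attainable:*

$$F(s,t)=\int v\big(\mathbf 1\{s_0\le s\},\mathbf 1\{t_0\le t\}\big)\,d\pi-v(0,0).$$

(Proof of Lemma 5.) A user has a draw $(s_0,t_0)\sim\pi$, an address $a$, and a fair sign $\xi_w$ for every finite binary word $w$. An item has an address $a'$ and fair signs $\zeta_w$. All are independent. Set

$$\ell=\lceil\min\{s_0,T\}\log_2T\rceil,\qquad \ell'=\lceil\min\{t_0,T\}\log_2T\rceil,$$

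and let $f=\phi(\xi,\zeta)$, where $\xi=\xi_{a'|\ell}$ and $\zeta=\zeta_{a|\ell'}$. These two signs are fair, independent of each other, and independent of $(s_0,t_0)$. Thus $V_T(0,0)=v(0,0)$. By Jensen's inequality, $v$ is nondecreasing.

For a lower bound, put $\lambda=\lceil(s-\eta)\log_2T\rceil$ and $\lambda'=\lceil(t-\eta)\log_2T\rceil$. The user's profile lists her signs for words of length at most $\lambda$, the prefix $a|\lambda'$, and $\ell,\ell'$ truncated at $\lambda+1,\lambda'+1$. The item's profile lists its signs for words of length at most $\lambda'$ and the prefix $a'|\lambda$.

The profiles have $O(T^{s-\eta})$ and $O(T^{t-\eta})$ bits. They reveal whether $\ell\le\lambda$, and $\xi$ in that case. They likewise reveal whether $\ell'\le\lambda'$, and $\zeta$ in that case. Proposition 2 gives

$$V_T(C,N)-V_T(0,0)\ge F(s-\eta,t-\eta)-o(1).$$

For an upper bound, take any $C$-bit profile $m$ and $N$-bit profile $m'$. Reveal also $(s_0,t_0,a,a')$. Reveal $\xi$ if $s_0\le s+\eta$, and $\zeta$ if $t_0\le t+\eta$. The two signs remain conditionally independent. The posterior like-probability is therefore $\phi(y,y')$, where $y$ and $y'$ are their posterior means.

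Condition on $(s_0,t_0,a)$ with $s_0>s+\eta$. The word $a'|\ell$ is uniform and independent of the user. Pinsker's inequality and the independence of her signs give

$$\mathbb Ey^2\le2^{-\ell}\sum_{|w|=\ell}2\,\mathrm{MI}(\xi_w;m)\le2^{1-\ell}C\ln2=O(T^{-\eta}).$$

The same argument bounds $\mathbb Ey'^2$ when $t_0>t+\eta$. Replacing the posterior means of unrevealed signs by zero thus changes welfare by $o(1)$, uniformly over profiles. Since $V\le S$, the gain is at most $F(s+\eta,t+\eta)+o(1)$. Let $\eta\downarrow0$ at a continuity point. □

*Part (2), sufficiency.* Let $F$ be attainable. By monotonicity, each line of slope one contains only countably many discontinuity points of $F$. Propositions 1 and 2 give

$$V_T(C,N)\le W_T(C,N)\le V_T\big(\lceil T^{s+\eta}\rceil,\lceil T^{t+\eta}\rceil\big)+o(1).$$

Hence $W_T(C,N)-V_T(0,0)\to F(s,t)$ at continuity points. With dispersed thresholds, each $W_T$ is supermodular. Shift any rectangle by $(\eta,\eta)$ so that its corners are continuity points, pass to the limit, and let $\eta\downarrow0$. Right-continuity shows that $F$ is supermodular.

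*Part (2), necessity.* Apply Lemma 5 with $\pi$ concentrated at $(1,1)$. Supermodularity gives $v(1,1)-v(1,0)\ge v(0,1)-v(0,0)$ for every table $\phi$. This says that

$$J(x,y)=\tfrac12\Phi(x)+\tfrac12\Phi(y)-\Phi\big(\tfrac{x+y}2\big)$$

is midpoint convex on $[0,1]^2$. Being continuous, it is convex.

Convolve $\Phi$ with a smooth probability density supported on $[-\delta,\delta]$, and let $g_\delta$ be the second derivative of the result on $(\delta,1-\delta)$. The corresponding $J$ is an average of translates of a convex function. Its Hessian therefore gives, for all real $p,q$,

$$\tfrac12g_\delta(x)p^2+\tfrac12g_\delta(y)q^2\ge g_\delta\big(\tfrac{x+y}2\big)\big(\tfrac{p+q}2\big)^2.$$

Taking $q=0$ shows that the zero set of $g_\delta$ is open. It is also closed in $(\delta,1-\delta)$, so it is empty for small $\delta$. Taking $p=1/g_\delta(x)$ and $q=1/g_\delta(y)$ then shows that $1/g_\delta$ is concave.

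Fix a compact subinterval of $(0,1)$ whose interior has $G$-mass above $1/2$. For small $\delta$, positivity and concavity bound the ratio of the largest to the smallest value of $1/g_\delta$ on it, uniformly in $\delta$. Also, $g_\delta$ integrates to between $1/2$ and $1$ there. The functions $1/g_\delta$ are thus locally bounded above and away from zero. By concavity, a subsequence converges locally uniformly to a positive concave function. Its reciprocal is the density of $G$.

*Part (1).* For uniform $G$, the gain is half the variance of the posterior mean, so $0\le F\le1/8$. Extend an attainable $F$ to the axes by right limits, and by zero to negative arguments. Supermodularity, monotonicity and nonnegativity make all rectangle increments nonnegative. Thus $8F$ is the distribution function of a measure of mass at most one. Placing the remaining mass at $(\infty,\infty)$ gives (4).

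Conversely, use Lemma 5 with $\phi(\xi,\zeta)=(1+\xi\zeta)/2$. Then $v(1,0)=v(0,1)=v(0,0)$ and $v(1,1)-v(0,0)=1/8$.

*Part (3).* Let $L=\lceil(\log_2T)^2\rceil$. Draw $\rho$ uniformly from $[0,1]$, and independent fair bits $u_{w,w'}$ for all pairs of finite words. Let $D$ consist of $(0,0)$ and all $(\ell,\ell')\in\{1,\dots,L\}^2$ with

$$F(\ell/\log_2T,\ \ell'/\log_2T)\le\gamma\rho.$$

These draws define a market. Users and items have addresses $a$ and $a'$, and the rating is

$$x=\sum_{(\ell,\ell')\in D}u_{a'|\ell,\;a|\ell'}\pmod2.$$

Given $\rho$ and the addresses, each rating is a fair bit.

Suppose $\gamma\rho\ge F(s+2\eta,t+2\eta)$. For large $T$, the set $D$ contains the pair $\ell=\lceil(s+\eta)\log_2T\rceil$, $\ell'=\lceil(t+\eta)\log_2T\rceil$. With probability $1-O(T^{-\eta})$, no other item shares the target item's $\ell$-prefix and no other user shares the target user's $\ell'$-prefix. The corresponding bit $u$ then enters only the target rating, which stays fair even if $\rho$ and all addresses are revealed. In all other cases the conditional gain is at most $\gamma$. The expected gain is therefore at most $F(s+2\eta,t+2\eta)+o(1)$.

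Next consider the event $\mathcal E=\{\gamma\rho<F(s-\eta,t-\eta)\}$. On this event, each pair in $D$ has $2^\ell\le T^{s-\eta}$ or $2^{\ell'}\le T^{t-\eta}$. The number of its bits that enter the full $(C+1)\times(N+1)$ matrix $X$ is at most

$$\min\{2^\ell,C+1\}\,\min\{2^{\ell'},N+1\}=O(T^{-\eta}CN).$$

The matrix is determined by $D$, the first $L$ bits of each address, and these bits for at most $L^2+1$ pairs. Hence it takes $2^{o(CN)}$ values on $\mathcal E$.

Let $Z$ equal $X$ on $\mathcal E$ and a blank symbol otherwise. Then $H(Z)=o(CN)$, and $U_e(Z)=\Phi(1/2)+F(s-\eta,t-\eta)$ for every entry $e$. By symmetry and Lemma 1, the gain is at least $F(s-\eta,t-\eta)-o(1)$. Let $\eta\downarrow0$ at a continuity point. ■

### A.6 Proof of Proposition 5

**Proof.** *Part (1).* Apply Lemmas 1 and 2 to the full pattern with $m_j=\theta_j$ and $m'_i=\omega_i$. With $\bar B$ defined like $\bar A$, this gives

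$$R(C,N)\le\tfrac{\bar g}4\big[\bar A(C+1)+\bar B(N+1)\big].$$

We have $\mathrm{KL}(f\|z_c)\le(f-z_c)^2/[z_c(1-z_c)]$ and $z_c\in[\delta,1-\delta]$. Proposition 1(3) and $\Phi''\ge\underline g$ give $R(c,\infty)\ge\underline g\,\mathbb E(f-z_c)^2/2$. Therefore

$$A(c)\le\frac{2R(c,\infty)}{\underline g\,\delta(1-\delta)}.$$

The same argument bounds $B(n)$, and substitution proves the claim.

*Part (2).* Let $y=\mathbf 1\{f>\tau\}$. A decision $\hat y$ loses $\mathbb E[|f-\tau|\mathbf 1\{\hat y\ne y\}]$ relative to full information. By Proposition 1(3), the optimal decision given $(h_c,\omega)$ therefore errs with probability at most $R(c,\infty)/\delta$. This also bounds $\mathbb E\operatorname{Var}(y\mid h_c,\omega)$. Likewise, $\mathbb E\operatorname{Var}(y\mid\theta,r_n)\le R(\infty,n)/\delta$.

Given $(h_c,r_n)$, the variables $\theta$ and $\omega$ are independent. The quadratic case of Lemma 3 gives

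$$\mathbb E\operatorname{Var}(y\mid h_c,r_n)\le\mathbb E\operatorname{Var}(y\mid h_c,\omega)+\mathbb E\operatorname{Var}(y\mid\theta,r_n).$$

Guessing the more likely value of $y$ errs with probability at most twice its conditional variance, and each error costs at most one. Hence

$$\mathbb E\Phi(f)-W(c,n)\le\frac2\delta\big[R(c,\infty)+R(\infty,n)\big].$$

Proposition 2 and $W\le S$ complete the proof. ■

### A.7 Proof of Proposition 6

**Proof.** Order the blocks lexicographically. Let $P_{kl}=(X_{kl'})_{l'<l}$ and $Q_{kl}=(X_{k'l})_{k'<k}$. The chain rule gives

$$\Gamma_{\rm port}=\sum_{k,l}\mathrm{MI}(X_{kl};P_{kl}),\qquad\Gamma_{\rm pool}=\sum_{k,l}\mathrm{MI}(X_{kl};Q_{kl}).$$

Since both collections precede $X_{kl}$, it also gives

$$\Gamma_{\rm full}\ge\sum_{k,l}\mathrm{MI}(X_{kl};P_{kl},Q_{kl}).$$

The collections $P_{kl}$ and $Q_{kl}$ have no user and no item in common, so they are independent. Consequently,

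$$\mathrm{MI}(X_{kl};Q_{kl}\mid P_{kl})=\mathrm{MI}(X_{kl},P_{kl};Q_{kl})\ge\mathrm{MI}(X_{kl};Q_{kl}).$$

Add $\mathrm{MI}(X_{kl};P_{kl})$ to both sides and sum over blocks. ■
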